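# A Short Proof of the Enhanced Fritz John Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the enhanced Fritz John condition of Ye and Zhang for finite dimensional programs with locally Lipschitz data and a closed set constraint. The usual quadratic penalty is replaced by Clarke's maximum function plus a squared distance. A single inequality then yields the convergence of the auxiliary points, the decrease of the objective and the violation of the constraints. Ye and Zhang's statement has one further clause, asking that the functions involved be proximal subdifferentiable along the violating sequence. We show that this clause is false, even for continuously differentiable data. We prove the rest of their theorem with no extra assumption, and we prove the clause under the density property that their argument presupposes. The same method gives a brief proof that quasinormality, defined without the clause, implies a local error bound.

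**Keywords** enhanced Fritz John condition · maximum function · proximal subdifferential · quasinormality · local error bound

**Mathematics Subject Classification (2010)** 90C46 · 90C30 · 49J52

## 1 Introduction

The subject of this note is the program

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in\mathcal C:=\{x\in\mathcal X:\ h_i(x)=0\ (i=1,\dots,p),\ \ g_j(x)\le 0\ (j=1,\dots,q)\}.$$

Our standing assumptions are that $\mathcal X\subset\mathbb R^m$ is closed and that $f,h_i,g_j:\mathbb R^m\to\mathbb R$ are Lipschitz near the feasible point $x^*$ under study.

The multiplier rule of John [11], extended to equality constraints by Mangasarian and Fromovitz [14], ties the multipliers to the constraint values through complementary slackness. Its enhanced form says more. Arbitrarily close to a local minimizer, one can lower the objective while violating all the constraints with nonzero multipliers at once, each on the side indicated by its multiplier. For smooth problems this goes back to Hestenes [10] and Bertsekas [2]. Bertsekas and Ozdaglar [3] admitted a closed set $\mathcal X$ and named the property the complementarity violation condition. Ye and Zhang [20, Theorem 1] treated Lipschitz data by means of the limiting subdifferential, and Guo, Ye and Zhang [8] went on to Banach spaces.

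The simplest proofs known to us, including those in [3,20] and the recent one in [13], use McShane's quadratic penalty [15]. Haeser and Santos [9] give a streamlined account of that method for the smooth Lagrange rule. One first shows that the cluster points of the penalized minimizers are feasible, and then that they equal $x^*$. One then differentiates the squared penalties, rescales the possibly unbounded multipliers, passes to the limit, and traces the signs back through the rescaling.

Our proof needs neither the cluster point argument nor the rescaling. With $f(x^*)=0$, we minimize

$$\max\{f(x)+1/k,\ \pm h_i(x),\ g_j(x)\}+\|x-x^*\|^2$$

over the points of $\mathcal X$ near $x^*$. Comparison with the value at $x^*$ gives one inequality, (3.2) below, from which all the required properties of the minimizers are read off. The multipliers lie in a simplex from the start. We also obtain a conclusion not stated in [20]: the constraints with nonzero multipliers are all violated by the same amount, and no constraint is violated by more.

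Both ingredients are old. The shifted maximum and its positivity come from Clarke's proof of the ordinary multiplier rule [4], [5, Theorem 6.1.1], where they are combined with Ekeland's principle. The squared distance comes from the penalty method. Our contribution is the observation that together they give the enhanced condition almost at once.

One part of [20, Theorem 1] cannot be proved. The theorem also asserts:

> **(PS)** The violating sequence $\{x^k\}\subset\mathcal X$ can be chosen so that $f$ and all constraint functions with nonzero multipliers are proximal subdifferentiable at every $x^k$.

We give two counterexamples to (PS) with $C^1$ data, one of which has $\mathcal X=\mathbb R$. What we prove under the standing assumptions is therefore the whole theorem except (PS). We then recover (PS) under a density hypothesis, which covers $C^2$ data and convex data with any closed $\mathcal X$.

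Section 2 lists the standard facts we use, and Section 3 contains the short proof. Section 4 deals with (PS). Section 5 derives the enhanced Karush-Kuhn-Tucker (KKT) condition and the error bound. Results of [20] are numbered as in its authors' manuscript.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,r)$ for the closed ball. The symbol $\Delta$ denotes the unit simplex of the appropriate dimension, that is, the nonnegative vectors whose entries sum to one.

**Definition 1** Let $\varphi$ be Lipschitz near $x$. The *proximal subdifferential* $\partial^\pi\varphi(x)$ consists of the vectors $\xi$ such that, for some $\sigma>0$,

$$\varphi(y)\ge\varphi(x)+\langle\xi,y-x\rangle-\sigma\|y-x\|^2\quad\text{for all }y\text{ near }x.$$

If this set is nonempty, $\varphi$ is *proximal subdifferentiable* at $x$. The *limiting subdifferential* $\partial\varphi(x)$ consists of all limits of vectors $\xi^k\in\partial^\pi\varphi(x^k)$ with $x^k\to x$. The *limiting normal cone* $\mathcal N_{\mathcal X}(x)$ is obtained in the same way from the indicator function of $\mathcal X$, with $x^k\in\mathcal X$.

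For a locally Lipschitz $\varphi$, the sets $\partial\varphi(x)$ are nonempty and locally bounded, and $\partial(a\varphi)=a\,\partial\varphi$ for $a\ge0$. The maps $\partial\varphi$ and $\mathcal N_{\mathcal X}$ have closed graphs. See [18, Theorem 9.13, Propositions 6.6 and 8.7].

The next proposition is textbook material; cf. [17, Theorem 3.46]. We recall its derivation to show that we use no calculus beyond what the penalty proof in [20] uses.

**Proposition 1** *Let $\varphi_0,\dots,\varphi_n$ be Lipschitz near $\bar x\in\mathcal X$.*

*(i) Let $\theta$ be $C^1$ and let $\bar x$ be a local minimizer of $\max_l\varphi_l+\theta$ on $\mathcal X$. Then there is $\alpha\in\Delta$, with $\alpha_l>0$ only for indices that attain the maximum at $\bar x$, such that*

$$-\nabla\theta(\bar x)\in\sum_l\alpha_l\,\partial\varphi_l(\bar x)+\mathcal N_{\mathcal X}(\bar x).$$

*(ii) Suppose that $e^k\in\sum_l\alpha^k_l\,\partial\varphi_l(x^k)+\mathcal N_{\mathcal X}(x^k)$, where $x^k\in\mathcal X$, $x^k\to\bar x$, $\alpha^k\to\alpha$ and $e^k\to0$. Then $0\in\sum_l\alpha_l\,\partial\varphi_l(\bar x)+\mathcal N_{\mathcal X}(\bar x)$.*

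*Proof* (i) Three rules hold for locally Lipschitz data [18, Theorem 8.15, Corollary 10.9, Theorem 10.49]:

- $0\in\partial\varphi(\bar x)+\mathcal N_{\mathcal X}(\bar x)$ at a local minimizer of $\varphi$ on $\mathcal X$;
- $\partial(\varphi+\psi)(\bar x)\subset\partial\varphi(\bar x)+\partial\psi(\bar x)$;
- $\partial(\omega\circ\Phi)(\bar x)\subset\bigcup\{\partial\langle\alpha,\Phi\rangle(\bar x):\alpha\in\partial\omega(\Phi(\bar x))\}$.

Apply them with $\Phi=(\varphi_0,\dots,\varphi_n)$ and the convex function $\omega(t)=\max_l t_l$. Its subgradients are the $\alpha\in\Delta$ supported on the maximal coordinates of $t$.

(ii) The subgradients involved are bounded, hence so are the normal vectors. Take convergent subsequences and use the closed graphs. ∎

## 3 The enhanced Fritz John condition

Let $n=2p+q$, and list the functions $h_1,\dots,h_p,-h_1,\dots,-h_p,g_1,\dots,g_q$, in this order, as $c_1,\dots,c_n$. The largest constraint violation at $x$ is

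$$v(x):=\max\{0,c_1(x),\dots,c_n(x)\},$$

so that $\mathcal C=\{x\in\mathcal X:v(x)=0\}$. For $(\lambda,\mu)\in\mathbb R^p\times\mathbb R^q$ we put $I=\{i:\lambda_i\ne0\}$ and $J=\{j\ge1:\mu_j>0\}$.

**Theorem 1** *Under the standing assumptions, let $x^*$ be a local minimizer of $(P)$. Then there are scalars $\mu_0,\lambda_1,\dots,\lambda_p,\mu_1,\dots,\mu_q$ with the following properties.*

*(i) $0\in\mu_0\partial f(x^*)+\sum_{i=1}^p\partial(\lambda_ih_i)(x^*)+\sum_{j=1}^q\mu_j\partial g_j(x^*)+\mathcal N_{\mathcal X}(x^*)$.*

*(ii) $\mu_0,\mu_1,\dots,\mu_q\ge0$.*

*(iii) The scalars are not all zero.*

*(iv) If $I\cup J\neq\emptyset$, some sequence $\{x^k\}\subset\mathcal X$ converges to $x^*$ and satisfies, for every $k$,*

$$f(x^k)<f(x^*),\qquad\lambda_ih_i(x^k)>0\ \ (i\in I),\qquad\mu_jg_j(x^k)>0\ \ (j\in J).\tag{3.1}$$

*(v) The sequence in (iv) can be chosen with $|h_i(x^k)|=v(x^k)$ for $i\in I$ and $g_j(x^k)=v(x^k)$ for $j\in J$.*

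*Proof* Assume $f(x^*)=0$. Take a closed ball $B$ centered at $x^*$ such that the data are Lipschitz on a neighborhood of $B$ and $f\ge0$ on $\mathcal C\cap B$.

*Step 1.* For $k=1,2,\dots$ let

$$M_k:=\max\{f+1/k,\ c_1,\dots,c_n\}.$$

Then $M_k(x^*)=1/k$. Moreover $M_k>0$ on $\mathcal X\cap B$, since $f+1/k>0$ at feasible points and some $c_l>0$ at the others. Let $x^k$ minimize $M_k(x)+\|x-x^*\|^2$ on the compact set $\mathcal X\cap B$. Comparison with $x^*$ gives

$$0<M_k(x^k)\le \frac1k-\|x^k-x^*\|^2.\tag{3.2}$$

Hence $x^k\to x^*$. Since $f+1/k\le M_k$, it also follows that $f(x^k)\le-\|x^k-x^*\|^2$. In particular, $f(x^k)<0$ whenever $x^k$ is infeasible.

*Step 2.* For large $k$ the point $x^k$ is interior to $B$, so Proposition 1(i) gives $\alpha^k\in\Delta$, supported on the entries that attain $M_k(x^k)$, with

$$-2(x^k-x^*)\in\alpha_0^k\,\partial f(x^k)+\sum_{l=1}^n\alpha_l^k\,\partial c_l(x^k)+\mathcal N_{\mathcal X}(x^k).$$

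Pass to a subsequence along which $\alpha^k\to\alpha\in\Delta$, and $\alpha_l^k>0$ whenever $\alpha_l>0$. By Proposition 1(ii) and the positivity of $M_k(x^k)$,

$$0\in\alpha_0\,\partial f(x^*)+\sum_{l=1}^n\alpha_l\,\partial c_l(x^*)+\mathcal N_{\mathcal X}(x^*),\tag{3.3}$$

$$c_l(x^k)=v(x^k)>0\quad\text{whenever }l\ge1\text{ and }\alpha_l>0.\tag{3.4}$$

As $h_i(x^k)$ and $-h_i(x^k)$ cannot both be positive, at most one of $\alpha_i,\alpha_{p+i}$ is nonzero. Put $\mu_0=\alpha_0$, $\lambda_i=\alpha_i-\alpha_{p+i}$ and $\mu_j=\alpha_{2p+j}$. Then (3.3) is (i), and $\alpha\in\Delta$ gives (ii) and (iii). If $I\cup J\ne\emptyset$, then (3.4) gives (v) and the constraint inequalities in (3.1). It also shows that $x^k$ is infeasible, so $f(x^k)<0$ by Step 1. ∎

*Remark 1* Property (v) does restrict the multipliers. On $\mathcal X=\mathbb R$ take $f(x)=x$, $g_1(x)=x$, $g_2(x)=-x$ and $g_3(x)=x^2$. At $x^*=0$ the vector $(\mu_0,\dots,\mu_3)=(0,0,0,1)$ satisfies (i)–(iv) with $x^k=-1/k$. It violates (v), because $x^2<|x|$ for small $x\ne0$.

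*Remark 2* For $C^1$ data one can avoid nonsmooth functions altogether. Let $M_k$ be the Euclidean norm of the positive part of $(f+1/k,c_1,\dots,c_n)$, in the spirit of Mordukhovich's metric approximations [16]. Step 1 is unchanged, and $M_k$ is $C^1$ where it is positive. In Step 2, $\alpha^k$ is that positive part at $x^k$ divided by its norm. This gives (i)–(iv).

## 4 Proximal subdifferentiability along the sequence

In [20], (PS) is deduced from the density theorem [6, Chapter 1, Theorem 3.1]. That theorem gives, for one function, a dense set of points of proximal subdifferentiability. It neither places these points in $\mathcal X$ nor makes them common to several functions. The next two examples show that each of these demands can fail.

**Example 1** *(The points cannot be kept in $\mathcal X$.)* Consider the problem with $C^1$ data

$$\min\ x_1\quad\text{s.t.}\quad g(x):=x_1^2-|x_2|^{3/2}\le0,\quad x\in\mathcal X:=\mathbb R\times\{0\}.$$

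The only feasible point is $x^*=0$. There $\nabla g(x^*)=0$ and $\mathcal N_{\mathcal X}(x^*)=\{0\}\times\mathbb R$. Thus (i)–(iii) force $\mu_0=0$ and $\mu_1>0$, and (PS) requires $g$ to be proximal subdifferentiable at some points of $\mathcal X$.

But $\xi\in\partial^\pi g(a,0)$ would give $-|u|^{3/2}\ge\xi_2u-\sigma u^2$ for all small $|u|$. Adding the inequalities for $u$ and $-u$ yields $|u|^{3/2}\le\sigma u^2$, which fails for small $u\ne0$. So (PS) fails for every choice of multipliers. The example also applies to the analogous clause in [13, Theorem 6].

**Example 2** *(The points cannot be common to all the functions.)* Let

$$\phi(x):=2x+\sum_{r=1}^\infty8^{-r}\sin(4^rx).$$

This function is $C^1$, with $\phi(0)=0$ and $1\le\phi'\le3$. Hence $x^*=0$ solves

$$\min\ -\phi(x)\quad\text{s.t.}\quad\phi(x)\le0,\quad x\in\mathcal X:=\mathbb R,$$

and (i)–(iii) force $\mu_0=\mu_1>0$. So (PS) requires a point $a$ at which both $\phi$ and $-\phi$ are proximal subdifferentiable. We show that there is none, using a standard Fourier argument for Weierstrass functions (see Johnsen [12]).

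A proximal subgradient of a differentiable function equals its derivative. At such a point $a$, therefore, $R(u):=\phi(a+u)-\phi(a)-\phi'(a)u$ satisfies $|R(u)|\le\sigma u^2$ for small $|u|$. Since $|R(u)|\le2|u|$ everywhere, the bound holds for all $u$ after enlarging $\sigma$.

Choose a Schwartz function $\psi$ whose transform $\hat\psi(t)=\int\psi(u)e^{\mathrm itu}\,du$ vanishes outside $[1/2,2]$ and has $\hat\psi(1)=1$. Then $\int\psi(u)\,du=\int u\psi(u)\,du=0$. For each integer $s\ge1$, termwise integration gives

$$\int R(4^{-s}u)\psi(u)\,du=\sum_{r=1}^\infty8^{-r}\int\sin(4^ra+4^{r-s}u)\,\psi(u)\,du=\frac{8^{-s}e^{\mathrm i4^sa}}{2\mathrm i}.$$

Hence $8^{-s}\le2\sigma\,16^{-s}\int u^2|\psi(u)|\,du$ for all $s$, which is impossible.

If both demands are dropped, the assertion becomes true in general. If the density used in [20] is assumed, (PS) holds as stated.

**Theorem 2** *Let $x^*$ and the multipliers be as in Theorem 1, with $I\cup J\ne\emptyset$. Let $\mathcal F$ consist of $f$, $h_i$ $(i\in I)$ and $g_j$ $(j\in J)$.*

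*(a) For each $\varphi\in\mathcal F$ there is a sequence in $\mathbb R^m$ that converges to $x^*$, satisfies (3.1), and consists of points where $\varphi$ is proximal subdifferentiable.*

*(b) Let $D$ be the set of points of $\mathcal X$ at which every member of $\mathcal F$ is proximal subdifferentiable. If $\operatorname{cl}D$ contains all points of $\mathcal X$ near $x^*$, then the sequence in Theorem 1(iv) can be chosen in $D$. That is, (PS) holds.*

*(c) The hypothesis of (b) holds in each of the following cases:*

- *for each $\varphi\in\mathcal F$ there is $\sigma\ge0$ such that $\varphi+\sigma\|\cdot\|^2$ is convex near $x^*$;*
- *$\mathcal X$ is the closure of its interior, and each $\varphi\in\mathcal F$ is a difference of convex functions near $x^*$.*

*Proof* The inequalities (3.1) are strict, so for large $k$ they hold on a neighborhood of $x^k$. We may therefore replace $x^k$ by a nearby point of any set whose closure contains $x^k$. For (b), use the set $D$. For (a), use $\{y:\partial^\pi\varphi(y)\ne\emptyset\}$, whose closure contains $x^k$ because $\partial\varphi(x^k)\ne\emptyset$.

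In the first case of (c), the subgradient inequality for $\varphi+\sigma\|\cdot\|^2$ shows that $\partial^\pi\varphi$ is nonempty everywhere near $x^*$. In the second case we use Alexandrov's theorem [7, Section 6.4]: a finite convex function on an open convex set has a second order Taylor expansion almost everywhere. Near $x^*$, the set $D$ thus contains almost every point of $\operatorname{int}\mathcal X$, and so it is dense in $\mathcal X$ there. ∎

## 5 Enhanced KKT condition and error bounds

We use the quasinormality of Bertsekas and Ozdaglar [3], with limiting subdifferentials in place of gradients.

**Definition 2** A feasible point $x^*$ is *quasinormal* if there is no nonzero $(\lambda,\mu)\in\mathbb R^p\times\mathbb R^q_+$ with both of the following properties:

- $0\in\sum_i\partial(\lambda_ih_i)(x^*)+\sum_j\mu_j\partial g_j(x^*)+\mathcal N_{\mathcal X}(x^*)$;
- some sequence $\{x^k\}\subset\mathcal X$ converging to $x^*$ satisfies $\lambda_ih_i(x^k)>0$ $(i\in I)$ and $\mu_jg_j(x^k)>0$ $(j\in J)$ for all $k$.

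**Corollary 1** *At a quasinormal local minimizer of $(P)$, Theorem 1 holds with $\mu_0=1$.*

*Proof* Definition 2 excludes $\mu_0=0$, so we may divide the multipliers by $\mu_0$. ∎

The definitions of pseudonormality and quasinormality in [20] additionally ask that the constraint functions involved be proximal subdifferentiable at $x^k$. In Example 1 no such points exist, so the origin satisfies both of those definitions. Yet it has no KKT multiplier. Nor is there an error bound, since on $\mathcal X$ the distance $d_{\mathcal C}(x)$ to $\mathcal C$ is $|x_1|$ while $v(x)=x_1^2$. The proximal requirement must therefore also be removed from the hypotheses of [20, Corollary 1, Theorems 4 and 5].

Once it is removed, pseudonormality still implies quasinormality, and both error bound theorems are contained in the next result. The result itself is known, see [8]. It rests on the familiar principle of keeping subgradients of the violation away from zero outside the feasible set [1,19]. We include it because the argument of Section 3 proves it in a few lines.

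**Theorem 3** *Under the standing assumptions, let $x^*\in\mathcal C$ be quasinormal in the sense of Definition 2. Then there are $\kappa,\delta>0$ such that*

$$d_{\mathcal C}(x)\le\kappa\,v(x)\le\kappa\Big(\sum_i|h_i(x)|+\sum_j\max\{0,g_j(x)\}\Big)\qquad\forall x\in\mathcal X\cap\mathbb B(x^*,\delta).$$

*Proof* The second inequality is clear. If the first fails for all $\kappa,\delta$, there are $z^k\in\mathcal X$ with $z^k\to x^*$ and $d_k:=d_{\mathcal C}(z^k)>k\,v(z^k)$. Then $0<d_k\to0$, and $v=\max_lc_l>0$ on $\mathcal X\cap\mathbb B(z^k,d_k/2)$.

For large $k$, let $x^k$ minimize $v+\theta_k$ on this compact set, where $\theta_k(x):=4\|x-z^k\|^2/(kd_k)$. Comparison with $z^k$ gives

$$\theta_k(x^k)<v(z^k)<d_k/k.$$

Hence $\|x^k-z^k\|<d_k/2$. Thus $x^k$ is interior to the ball, $x^k\to x^*$, and $\|\nabla\theta_k(x^k)\|<4/k$.

Now repeat Step 2 of the proof of Theorem 1 for $c_1,\dots,c_n$ alone, with $\theta_k$ as the smooth term. We obtain (3.3) and (3.4) with $\alpha_0=0$. The resulting nonzero pair $(\lambda,\mu)$ and the sequence $\{x^k\}$ contradict quasinormality. ∎
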